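# THE CRITICAL DIMENSION $n^{3/4}$ FOR POSTERIOR NORMALITY OF LINEAR FUNCTIONALS IN NON-LOGISTIC BINARY REGRESSION WITH SMOOTH PRIORS

Claude

*Autonomous unpublished manuscript*

We study binary regression with $n$ observations, $p=o(n)$ covariates, bounded linear predictors, and an analytic link with strongly concave log-likelihood. For every such link other than the logit, the probit for instance, we construct designs with leverages $O(p/n)$ on which no smooth prior gives the Bernstein–von Mises approximation uniformly over linear functionals and parameter values, unless $p^4/n^3\to0$. Smooth means that the Hessian of the log prior is at most of order $p/n$ relative to the Fisher information. The bound is sharp: if $p^4/n^3\to0$, the squared Jeffreys prior gives this approximation, in $L^1$, for every design with leverages $O(p/n)$.

Key words: Bernstein–von Mises theorem, critical dimension, generalized linear model, linear functional, lower bound, probit regression.

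AMS Subject Classification: Primary 62F15, 62J12.

## 1. Introduction

Let $x_1,\dots,x_n$ be independent binary responses with
$$P(x_i=1)=F(z_i^T\beta),\qquad \beta\in\mathbb R^p,\tag{1.1}$$
where the $z_i$ are fixed and $F$ is a known distribution function. This is a generalized linear model (GLM) with natural parameters $g(z_i^T\beta)$, where $g=\log\{F/(1-F)\}$. We call the link *logistic* if $g$ is affine. We call a sequence of designs *balanced* if its largest leverage is $O(p/n)$.

Ghosal [7] proved that the posterior in a GLM, with or without the canonical link, is asymptotically normal in $L^1$. For balanced designs his growth condition reads $(p^4\log p)/n\to0$. He asked whether a weaker condition would do for linear functionals of $\beta$. We determine how much weaker it can be in model (1.1), when the link is not logistic and one smooth prior has to serve all functionals.

For the whole parameter in canonical GLMs, Katsevich [10] has reduced the condition to $p^2/n\to0$, up to a model-dependent factor. A barrier at $p\asymp n^{1/2}$ also occurs for the maximum likelihood estimate (Portnoy [14]). For i.i.d. data, Lin *et al.* [12] pass it with the jackknife and reach $p^{3/2}/n\to0$, up to logarithms. When $p$ is proportional to $n$, posterior marginals retain the influence of the prior (Sáenz and Sur [17]).

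Between $n^{1/2}$ and $n$ the difficulty is bias, since small biases in many coordinates add up in a linear functional. One may hope to cancel them through the prior. Hartigan [9] found the equation for a prior that removes the leading bias of the posterior mean in fixed dimension, and Sakai *et al.* [18] gave its integrability condition. Miyata and Yanagimoto [13] showed that the squared Jeffreys prior solves it in logistic regression. This prior in fact removes the leading term for every link in (1.1), so at first order all links behave alike.

They differ at the next order. A smooth change of prior adds a gradient to the bias. We show that for every non-logistic link there is a design in which the second term of the bias is not a gradient. With many copies of this design, some linear functional is displaced by at least a constant times $p^2/n^{3/2}$ standard errors. This holds for every smooth prior, even one that depends on $n$ and on the design and couples all the coordinates. In the other direction, we show that the squared Jeffreys prior works for every balanced design when $p^2/n^{3/2}\to0$. To our knowledge both statements are new.

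Three earlier lines of work are related to the lower bound. In panels with $N$ units and $T$ periods, first-order corrections lead to the condition $N/T^3\to0$ (Hahn and Newey [8]), which is our exponent $3/4$; Arellano and Bonhomme [2] characterize the priors achieving such a correction. There the exponent limits a particular correction, whereas here it limits all smooth priors. Kosmidis and Firth [11] determine the links for which the first-order adjustment of the score is a gradient. Ritov *et al.* [15] show that one Bayes estimate cannot serve all linear functionals in certain nonparametric models.

Section 2 contains the theorems and derives them from six lemmas, which are proved in Section 3. Section 4 discusses credible intervals, the probit link and the scope of the results.

## 2. Setup and Main Results

Put
$$v=F(1-F),\qquad w=F'g'=v\,g'^2,\qquad q=F'g''=v\,g'g'',\qquad k=q^2/w=v\,g''^2 .$$
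As in [7], let
$$A_n=\sum_i z_iz_i^T,\qquad \eta_n=\max_i\|A_n^{-1/2}z_i\|,\qquad B_n(\beta)=\sum_i w(z_i^T\beta)z_iz_i^T,$$
with $A_n$ positive definite, and let $\Theta_n(K)=\{\beta:\max_i|z_i^T\beta|\le K\}$. Fix $0<K_0<K$. Priors are supported on $\Theta_n(K)$. The true value $\beta_0$ lies in $\Theta_n(K_0)$, so that it stays away from the boundary.

Write $t_i=z_i^T\beta$, $t_{0i}=z_i^T\beta_0$, $\varepsilon_i=x_i-F(t_{0i})$, $B_n=B_n(\beta_0)$ and
$$u=B_n^{1/2}(\beta-\beta_0),\qquad \Delta_n=B_n^{-1/2}\sum_i\varepsilon_i\,g'(t_{0i})z_i .$$
For a unit vector $e$, let $\pi^*_{n,e}$ be the posterior density of $e^Tu$ under the prior $\pi$. With $\phi$ the standard normal density, the error of the normal approximation for linear functionals is
$$d_n(\pi)=\sup_{\beta_0\in\Theta_n(K_0)}\ \sup_{\|e\|=1}\ E_{\beta_0}\int|\pi^*_{n,e}(s)-\phi(s-e^T\Delta_n)|\,ds .$$
Let $\tilde\beta$ be the posterior mean.

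**Theorem 2.1.** *Let the link be non-logistic and satisfy Condition* (B0) *below, and let $3\le p=o(n)$. There are designs satisfying* (B1) *and a constant $c_0>0$ such that, for every sequence of priors satisfying* (B2) *and all large $n$,*
$$\sup_{\beta_0\in\Theta_n(K_0)}\big\|E_{\beta_0}B_n^{1/2}(\tilde\beta-\beta_0)\big\|\ \ge\ c_0\,\frac{p^2}{n^{3/2}} .\tag{2.1}$$
*For these designs and priors:*

(a) *$d_n(\pi)\to0$ is possible only if $p^4/n^3\to0$.*

(b) *If $p^4/n^3\to\infty$, then $d_n(\pi)\to2$. Moreover, along some sequence of true values and linear functionals, the equal-tailed credible interval of any fixed level has coverage tending to zero.*

The conditions are as follows.

**(B0)** $F$ is a real analytic distribution function with $F'>0$ on $\mathbb R$. Both $(\log F)''$ and $(\log(1-F))''$ are negative on $[-K,K]$.

The logit, probit and complementary log-log links satisfy (B0) for every $K$.

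**(B1)** $\eta_n^2=O(p/n)$.

**(B2)** $\log\pi$ is twice continuously differentiable on $\Theta_n(K)$, and for some constant $M$,
$$-M(p/n)A_n\le\nabla^2\log\pi\le M(p/n)A_n .$$

Thus the prior may have as much curvature as a bounded number of observations per parameter. After restriction to $\Theta_n(K)$, (B2) covers the uniform prior and normal priors with precision $O(p/n)A_n$. Under (B1) it covers all fixed powers of the Jeffreys prior; see (2.6). If the eigenvalues of $A_n$ are at least of order $n/p$, it covers products of densities whose logarithms have uniformly bounded second derivatives.

The proof uses four lemmas. Lemma 2.1 bounds fluctuations in any dimension. Lemma 2.2 computes the second term of the bias in a two-dimensional model, and Lemma 2.3 shows that it need not be a gradient. Lemma 2.4 shows that it then survives every smooth change of prior, including the slightly random changes caused by the other coordinates.

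Below, $C$ and $c$ are positive constants that may change from line to line. We write $\langle\cdot\rangle$, $\mathrm{Var}_x$, $\mathrm{Cov}_x$ for posterior moments. The symbols $E$, $\mathrm{Var}$, $\mathrm{Cov}$, $\|\cdot\|_2$ refer to the joint law in which $x$ is drawn under $\beta_0$ and $\beta$ is then drawn from the posterior. For a function $\Phi(x,\beta)$, let
$$D_i\Phi=\Phi|_{x_i=1}-\Phi|_{x_i=0},\qquad \|\Phi\|_*^2=E\|A_n^{-1/2}\nabla_\beta\Phi\|^2+\sum_iE(D_i\Phi)^2 .$$
With $\rho=-\log(1-F)$, the posterior density is proportional to $e^{-H}$, where
$$H=\sum_i\{\rho(t_i)-x_ig(t_i)\}-\log\pi(\beta).\tag{2.2}$$

**Lemma 2.1.** *Let the posterior have the form* (2.2) *on a convex set. Suppose that on this set the $g(t_i)$ and $g'(t_i)$ are uniformly bounded and $\nabla^2H\ge cA_n$ for all $x$. Then*
$$\mathrm{Var}_x\Phi\le C\big\langle\|A_n^{-1/2}\nabla\Phi\|^2\big\rangle,\qquad \mathrm{Var}\,\Phi\le C\|\Phi\|_*^2 .\tag{2.3}$$

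Under (B0), (B2) and $p=o(n)$, these hypotheses hold for large $n$.

A *block* is model (1.1) with parameter $\theta\in\mathbb R^2$ and four design points $\zeta_r$ spanning $\mathbb R^2$. The point $\zeta_r$ is used $m\omega_r$ times, where the $\omega_r$ are fixed positive integers. Put $\nu=1/m$ and
$$\Theta=\{\theta:\max_r|\zeta_r^T\theta|\le K\},\qquad \Omega=\{\theta:\max_r|\zeta_r^T\theta|<K_0\}.$$
Evaluating the functions at $\zeta_r^T\theta$, define the symmetric tensors
$$I=\sum_r\omega_rw\,\zeta_r^{\otimes2},\quad T=\sum_r\omega_rw'\zeta_r^{\otimes3},\quad Q=\sum_r\omega_rq\,\zeta_r^{\otimes3},\quad R=\sum_r\omega_rk\,\zeta_r^{\otimes4}.$$
Repeated indices $a,b,c,d\in\{1,2\}$ are summed, and indices are raised with $(I^{ab})=I^{-1}$. We write $\partial_a=\partial/\partial\theta^a$ and $\partial^a=I^{ab}\partial_b$. Set
$$\Lambda_{ad}=R_{adb}{}^{b}-\tfrac12(T+Q)_{abc}\,Q_d{}^{bc},\qquad \alpha_a=\partial^d\Lambda_{ad}-T_a{}^{cd}\Lambda_{cd}.\tag{2.4}$$
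Let $\pi_0=\det I$ on $\Theta$, and let $\tilde h$ be the posterior mean of a function $h(\theta)$ under $\pi_0$.

**Lemma 2.2.** *There is a smooth function $\Psi$ such that, as $m\to\infty$, uniformly on compact subsets of the interior of $\Theta$,*
$$E_\theta\tilde\theta^a-\theta^a=\nu^2b^a+O(\nu^3),\qquad b^a=\partial^a\Psi+I^{ac}\alpha_c .$$
*Also, $E_\theta(\tilde\theta^a-\theta^a)(\tilde h-h)=\nu\,\partial^ah+O(\nu^2)$ for every smooth $h$.*

**Lemma 2.3.** *If the link is not logistic, there is a block for which $\partial_2\alpha_1-\partial_1\alpha_2$ does not vanish identically on $\Omega$.*

**Lemma 2.4.** *For that block there is $c_1>0$ with the following property. Let $m\to\infty$ along any sequence. Let $W$ be random $C^2$ functions on $\Theta$, independent of the block's data and with laws not depending on its true parameter. Suppose that, for a constant $M_1$ and all $\theta\in\Theta$,*
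$$\|\nabla^2W(\theta)\|\le M_1,\qquad E\|\nabla W(\theta)-E\nabla W(\theta)\|^2\le M_1\nu .$$
*Let $b_W(\theta)$ be the bias of the posterior mean under the prior $\pi_0e^W$, averaged over $W$. Then $\liminf\nu^{-2}\|b_W\|_{L^2(\Omega)}\ge c_1$.*

*Proof of Theorem 2.1.* Take the block of Lemma 2.3, and put
$$N=\lfloor(p-1)/2\rfloor,\qquad m=\Big\lfloor n\big/\big(p\textstyle\sum_r\omega_r\big)\Big\rfloor .$$
Place $N$ copies of the block on disjoint pairs of coordinates. They use at most $n/2$ observations. Divide the others as evenly as possible among the remaining one or two coordinates. A coordinate receiving $n'$ observations has covariate value $(m/n')^{1/2}$ in each of them, and all other entries of those rows are zero. Then $A_n$ is block diagonal with eigenvalues of order $m\asymp n/p$, (B1) holds, and $\Theta_n(K)$ is a product set. Condition (B2) gives $\|\nabla^2\log\pi\|\le C$.

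Fix a block $j$ and write $\beta=(\theta,\beta')$, where $\theta$ is its parameter. Fix the true value of $\beta'$, and let $\mathcal L(\beta')$ be the likelihood of the observations outside the block. The marginal posterior of $\theta$ is the block's own posterior under the prior $\pi_0e^W$, where
$$W(\theta)=\log\int\pi(\theta,\beta')\mathcal L(\beta')\,d\beta'-\log\pi_0(\theta).$$
This function depends only on the observations outside the block.

Let $\Phi=\nabla_\theta\log\pi$. With moments taken under the conditional posterior of $\beta'$ given $\theta$,
$$\nabla W=\langle\Phi\rangle-\nabla\log\pi_0,\qquad \nabla^2W=\langle\nabla_\theta\Phi\rangle+\mathrm{Var}_x\Phi-\nabla^2\log\pi_0 .$$
Lemma 2.1 applies to this conditional posterior, and each component of $\Phi$ has $\|\cdot\|_*^2\le C\nu$. Hence both $\mathrm{Var}_x\Phi$ and the sampling variance of $\langle\Phi\rangle$ are $O(\nu)$. So $W$ satisfies the hypotheses of Lemma 2.4, with $M_1$ independent of $j$ and of the true $\beta'$.

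Since that lemma holds along every sequence, for large $n$ the bias of the $j$th block of $\tilde\beta$ has $L^2(\Omega)$ norm at least $c_1\nu^2/2$, for all $j$ and all true $\beta'$. Sum over $j$ and average over $\beta_0$ uniform on $\Omega^N\times\{0\}$. Some $\beta_0$ then satisfies
$$\|E_{\beta_0}\tilde\beta-\beta_0\|^2\ge cN\nu^4,$$
with $c$ independent of $M$. As $B_n\ge cm\mathbf I_p$ and $N\nu^3\asymp p^4/n^3$, this proves (2.1).

At this $\beta_0$ take $e=Eu/\|Eu\|$. Then $e^Tu$ has mean $\|Eu\|\ge c_0p^2/n^{3/2}$, and its variance is bounded by (2.3). If $d_n(\pi)\to0$, then $e^Tu-e^T\Delta_n$ converges in law to $N(0,1)$. Its variance is bounded, so its mean tends to zero. This proves (a).

If $p^4/n^3\to\infty$, Chebyshev's inequality shows that the posterior probability of $\{e^Tu\le\|Eu\|/2\}$ tends to zero in probability. This half-line contains the true value $0$, and its $N(e^T\Delta_n,1)$ probability tends to one. This proves (b). □

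**Remark 2.1.** Assertions (a) and (b) persist if $\pi$ is multiplied by $e^f$, where $f$ is only Lipschitz and $\sup\|A_n^{-1/2}\nabla f\|\to0$. Indeed, (2.3) gives $\mathrm{Var}_x(e^f)=o(1)\langle e^{2f}\rangle$, so the posterior changes by $o(1)$ in $L^1$. This covers priors satisfying the Lipschitz condition of [7] throughout $\Theta_n(K)$, with a constant $K_n$ such that $K_n\|A_n^{-1/2}\|\to0$.

The next theorem shows that the exponent in Theorem 2.1 cannot be lowered.

**Theorem 2.2.** *Assume* (B0), *and let $\pi(\beta)\propto\det B_n(\beta)$ on $\Theta_n(K)$. For any designs with $p\,\eta_n^6\to0$,*
$$d_n(\pi)=O\big(\eta_n+p^{1/2}\eta_n^3\big).\tag{2.5}$$

The corresponding requirement on the design in [7] is $p^3(\log p)\,\eta_n^2\to0$.

We prepare for the proof. Since $d_n(\pi)$ is unchanged by a linear reparametrization, we take $A_n=\mathbf I_p$ and write $\eta=\eta_n$. Then
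$$\|z_i\|\le\eta,\qquad \sum_i\|z_i\|^2=p,\qquad \Big\|\sum_i\lambda_iz_i\Big\|\le\|\lambda\|\quad(\lambda\in\mathbb R^n).$$

Next we remove the boundary by modifying $g,\rho,w$ smoothly outside $[-K,K]$. Cut $g$ off to compact support beyond a slightly larger interval. Within that interval, interpolate $\rho''$ to a large constant, so that $\rho''$ and $\rho''-g''$ are bounded below on $\mathbb R$ by a positive number. Keep $w$ positive, and make it constant outside a compact set. Formula (2.2) now defines an *extended posterior* on $\mathbb R^p$. Conditioning it on $\Theta_n(K)$ gives the actual posterior.

Let $G_{ij}(\beta)=z_i^TB_n(\beta)^{-1}z_j$. Then
$$\begin{aligned}\nabla\log\pi&=\sum_iw'(t_i)G_{ii}z_i,\\ \nabla^2\log\pi&=\sum_iw''(t_i)G_{ii}z_iz_i^T-\sum_{i,j}w'(t_i)w'(t_j)G_{ij}^2z_iz_j^T .\end{aligned}\tag{2.6}$$
Both $G_{ii}$ and $\sum_jG_{ij}^2$ are $O(\eta^2)$, so $\|\nabla^2\log\pi\|\le C\eta^2$. Thus (B1) implies (B2) for this prior, and Lemma 2.1 applies to the extended posterior. In Lemmas 2.5 and 2.6 and in the proof of Theorem 2.2, all moments refer to the extended posterior.

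Put
$$\bar\beta=E\beta,\quad \bar t_i=z_i^T\bar\beta,\quad \delta_i=t_i-\bar t_i,\quad \tau_i=\bar t_i-t_{0i},\quad \gamma_i=Eg'(t_i),\quad J=E\nabla^2H .$$
Note that $\|\tau\|=\|\bar\beta-\beta_0\|$. By (2.3), the marginal law of $\beta$ satisfies a Poincaré inequality with a bounded constant. Under such a law, centred 1-Lipschitz functions have uniformly exponential tails [3, Section 4.4]. Therefore
$$P(|\delta_i|>s\|z_i\|)\le Ce^{-cs},\qquad E|\delta_i|^j\le C_j\|z_i\|^j .\tag{2.7}$$
Define $S$ and the remainder $r$ by
$$J(\beta-\bar\beta)=\nabla H+S+r,\qquad S=\sum_i\gamma_i\varepsilon_iz_i .\tag{2.8}$$
Call a smooth function $\Phi(x,\beta)$ *flat* if it and its gradient grow at most polynomially, $E\nabla\Phi=0$, and $ED_i\Phi=0$ for all $i$.

**Lemma 2.5.** *Let $a\in\mathbb R^p$ and $\lambda\in\mathbb R^n$ be nonrandom. Then $a^Tr$ is flat, has mean zero, and satisfies $\|a^Tr\|_*\le C\eta\|a\|$. For every flat $\Phi$,*
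$$|\mathrm{Cov}(\Phi,a^T\beta)|\le C\eta\|a\|\,\|\Phi\|_*,\qquad |\mathrm{Cov}(\Phi,\lambda^T\varepsilon)|\le C\eta\|\lambda\|\,\|\Phi\|_*,\tag{2.9}$$
$$|\mathrm{Cov}(\Phi,\varepsilon_i)|\le C\eta^2\|\Phi\|_*+C\eta\|D_i\Phi\|_2 .\tag{2.10}$$

**Lemma 2.6.** *For small $\eta$, we have $\|\tau\|\le Cp^{1/2}\eta^3$ and $\|J-B_n\|\le C(\eta^2+\|\tau\|)$.*

*Proof of Theorem 2.2.* By Lemma 2.6, $\max_i|\tau_i|\to0$. Hence (2.7) gives
$$P(\beta\notin\Theta_n(K))\le C\sum_i\|z_i\|^8\le Cp\eta^6,$$
and it suffices to treat the extended posterior.

Let $s=e^Tu$ and $a=B_n^{-1/2}e$. By (2.8),
$$\begin{aligned}s-e^T\Delta_n-a^T\nabla H={}&a^Tr+a^TB_n(\bar\beta-\beta_0)+a^T(B_n-J)(\beta-\bar\beta)\\&+\sum_i\{\gamma_i-g'(t_{0i})\}\varepsilon_i\,a^Tz_i .\end{aligned}$$
We have $\gamma_i-g'(t_{0i})=O(\eta^2+|\tau_i|)$. By Lemmas 2.1, 2.5 and 2.6, the right side therefore has $L^2$ norm $O(\eta+p^{1/2}\eta^3)$.

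The derivative of $s$ in the direction $a$ is one. Integration by parts shows that the posterior density $f$ of $s$ satisfies $-f'/f=E(a^T\nabla H\mid s,x)$. Pinsker's inequality and the Gaussian logarithmic Sobolev inequality [3, Chapter 5], followed by Jensen's inequality, give
$$\Big(\int|f-\phi(\cdot-e^T\Delta_n)|\Big)^2\le\int\Big(\frac{f'}f+s-e^T\Delta_n\Big)^2f\,ds\le\big\langle(s-e^T\Delta_n-a^T\nabla H)^2\big\rangle .$$
Take expectations. All constants are uniform in $e$ and $\beta_0$. □

The two theorems together give the critical dimension.

**Corollary 2.1.** *Let the link be non-logistic and satisfy* (B0), *and let $3\le p=o(n)$. Every balanced sequence of designs admits priors satisfying* (B2) *with $d_n(\pi)\to0$ if and only if $p=o(n^{3/4})$.*

## 3. Proof of the Lemmas

*Proof of Lemma 2.1.* We may take $A_n=\mathbf I_p$. The Brascamp–Lieb inequality [4] states that a density proportional to $e^{-H}$ on a convex set, with $\nabla^2H\ge c\mathbf I_p$, satisfies $\mathrm{Var}f\le c^{-1}E\|\nabla f\|^2$. This is the first bound.

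Let $\sigma_i=1-2x_i$. Flipping $x_i$ multiplies the posterior density by
$$L_i=e^{\sigma_ig(t_i)}\big/\big\langle e^{\sigma_ig(t_i)}\big\rangle,$$
which is a bounded Lipschitz function of $t_i$. Consequently
$$D_i\langle\Phi\rangle=\langle L_iD_i\Phi\rangle+\mathrm{Cov}_x(\Phi,\sigma_iL_i).\tag{3.1}$$
By the first bound, $\mathrm{Var}_x(\sum_i\lambda_iL_i)\le C\|\lambda\|^2$ for every $\lambda$. By duality, $\sum_i\mathrm{Cov}_x(\Phi,L_i)^2\le C\,\mathrm{Var}_x\Phi$. The Efron–Stein inequality [6] now gives
$$\mathrm{Var}\langle\Phi\rangle\le\sum_iE(D_i\langle\Phi\rangle)^2\le C\|\Phi\|_*^2 .$$
Adding $E\,\mathrm{Var}_x\Phi$ finishes the proof. □

*Proof of Lemma 2.2.* Let $y\in[0,1]^4$ be the vector of observed proportions and $\mu(\theta)$ its mean. The log-likelihood is $m$ times a smooth function that is affine in $y$ and uniformly strongly concave on $\Theta$. We use two standard consequences.

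First, by Hoeffding's inequality, $y$ lies in any fixed neighbourhood of $\mu(\theta)$ except with exponentially small probability. The expected posterior mass at a fixed distance from $\theta$ is also exponentially small. Both statements are uniform in $\theta\in\Theta$.

Second, for $y$ near the image under $\mu$ of a compact subset of the interior, the maximizer $\hat\theta(y)$ is smooth in $y$. For smooth $f$, Laplace's method gives, uniformly for such $y$,
$$\tilde f=\varphi_f(y)+\nu f_1(y)+\nu^2f_2(y)+O(\nu^3),\qquad \varphi_f=f\circ\hat\theta,$$
with smooth $f_1,f_2$. The central moments of $y$ of order $j$ are polynomials in $\nu$ of size $O(\nu^{\lceil j/2\rceil})$. Taylor's formula thus gives
$$E_\theta\tilde f=f+\nu\mathcal B_1f+\nu^2\mathcal B_2f+O(\nu^3),$$
with smooth coefficients supported in the support of $f$. Here $\mathcal B_1f=(\mathcal A\varphi_f+f_1)\circ\mu$, where $\mathcal A=\frac12\sum_r\omega_r^{-1}y_r(1-y_r)\,\partial^2/\partial y_r^2$. We shall identify $b^a=\mathcal B_2\theta^a$ without computing $f_1$ or $f_2$.

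*Step 1: covariances.* This step is a version of the second-order variance decomposition of Efron [5] and Amari [1]. Let $s_r=v(\zeta_r^T\theta)/\omega_r$. Use the inner products $(X,Y)=\sum_rs_rX_rY_r$ for gradients and $(X,Y)=\sum_{r,l}s_rs_lX_{rl}Y_{rl}$ for Hessians. The $y_r$ are independent, with variance $\nu s_r$ and third cumulant $\nu^2s_r(1-2\mu_r)/\omega_r$. Hence, for smooth functions $\varphi,\chi$ of $y$,
$$\begin{aligned}\mathrm{Cov}_\theta(\varphi,\chi)={}&\nu(\nabla\varphi,\nabla\chi)\\&+\nu^2\big\{(\nabla\varphi,\nabla\mathcal A\chi)+(\nabla\chi,\nabla\mathcal A\varphi)+\tfrac12(\nabla^2\varphi,\nabla^2\chi)\big\}+O(\nu^3),\end{aligned}$$
with derivatives evaluated at $\mu(\theta)$.

Let $e_a(\theta)$ have components $\omega_rg'(\zeta_r^T\theta)\zeta_{ra}$. Then $\partial_a\mu_r=s_re_{ar}$ and
$$(e_a,e_b)=I_{ab},\qquad(\partial_be_a,e_c)=Q_{abc},\qquad(\partial_be_a,\partial_de_c)=R_{abcd}.$$
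The likelihood equation is $e_a(\hat\theta)^T\{y-\mu(\hat\theta)\}=0$. Differentiating it gives $\nabla\varphi_f(\mu(\theta))=(\partial^af)e_a$. It follows that
$$\begin{aligned}E_\theta(\tilde f-f)(\tilde h-h)={}&\nu\,\partial_af\,\partial^ah+\nu^2\big\{\mathcal B_1f\,\mathcal B_1h+\partial_af\,\partial^a\mathcal B_1h+\partial_ah\,\partial^a\mathcal B_1f\\&\qquad\qquad\qquad+\tfrac12(\nabla^2\varphi_f,\nabla^2\varphi_h)\big\}+O(\nu^3).\end{aligned}\tag{3.2}$$
This contains the second assertion of the lemma.

Split $y$-space into the span of the $\partial_a\mu$ and the normal space $\{y':e_a^Ty'=0,\ a=1,2\}$. They are orthogonal in the metric with weights $1/s_r$. The estimate $\hat\theta$ is constant along normal directions through $\mu(\theta)$, so the normal–normal part of $\nabla^2\varphi_f$ vanishes. Also $\nabla^2\varphi_f\,\partial_b\mu=\partial_b\{(\partial^af)e_a\}$. The tangential part is therefore
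$$\mathcal H_{bc}f=I_{ac}\,\partial_b\partial^af+Q_{abc}\,\partial^af .$$
The mixed part, which occurs twice, is the component of $(\partial^af)\partial_be_a$ orthogonal to $e_1,e_2$. Thus
$$\tfrac12(\nabla^2\varphi_f,\nabla^2\varphi_h)=\tfrac12\,\mathcal H_{bc}f\;\mathcal H^{bc}h+\big(R_{adb}{}^b-Q_{abc}Q_d{}^{bc}\big)\partial^af\,\partial^dh .\tag{3.3}$$
Since $\partial_aI_{bc}=T_{abc}$, we have
$$\mathcal H_{bc}\theta^a=(Q-T)^a{}_{bc},\qquad \mathcal H^{bc}h=\partial^b\partial^ch+Q_d{}^{bc}\partial^dh .$$

*Step 2: from covariances to bias.* Let $\xi(\theta)=\sum_r\omega_r\zeta_r\int_0^{\zeta_r^T\theta}w(t)\,dt$. This is the gradient of a strictly convex function, and its Jacobian is $I$. It is therefore a coordinate system, with $d\xi=\pi_0\,d\theta$ and $\partial^a=\partial/\partial\xi_a$.

Under the Bayesian joint law, $\tilde f-f$ is orthogonal to every function of the data. So, for $h$ compactly supported in the interior of $\Theta$,
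$$\int h\,(E_\theta\tilde f-f)\,d\xi=-\int E_\theta(\tilde f-f)(\tilde h-h)\,d\xi .$$
Outside a neighbourhood of the support of $h$, the right integrand is exponentially small. We may thus insert (3.2), with $f=\theta^a$, and compare powers of $\nu$.

The terms of order $\nu$ give $\int h\,\mathcal B_1\theta^a\,d\xi=-\int\partial^ah\,d\xi=0$, so $\mathcal B_1\theta^a=0$. Since also $\int\partial^a\mathcal B_1h\,d\xi=0$, the terms of order $\nu^2$ and (3.3) give
$$\int h\,b^a\,d\xi=\int\big\{\tfrac12(T-Q)^a{}_{bc}\,\partial^b\partial^ch-\Lambda^a{}_d\,\partial^dh\big\}\,d\xi .$$
Hence
$$b^a=\tfrac12\,\partial^b\partial^c\{(T-Q)^a{}_{bc}\}+\partial^d(\Lambda^a{}_d).$$
Now $(T-Q)_{abc}=\partial_aV_{bc}$, where $V=\sum_r\omega_r\zeta_r^{\otimes2}\int_0^{\zeta_r^T\theta}(w'-q)$. The operators $\partial^a$ commute, so the first term is $\partial^a\Psi$ with $\Psi=\frac12\partial^b\partial^cV_{bc}$. Differentiating $\Lambda^a{}_d=I^{ac}\Lambda_{cd}$ shows that the second term is $I^{ac}\alpha_c$. □

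*Proof of Lemma 2.3.* Formula (2.4) makes sense for all $\theta\in\mathbb R^2$ and all positive real weights. The function $\partial_2\alpha_1-\partial_1\alpha_2$ is analytic in $\theta$. It is also continuous and homogeneous in the weights. It therefore suffices to make it nonzero at one point of $\mathbb R^2$ with real weights. These can then be approximated by rationals and scaled to integers.

*Step 1: a functional equation.* Let $\zeta_1,\zeta_2$ be the coordinate vectors, each with weight $\epsilon$. Given a positive definite matrix $P=p_3p_3^T+p_4p_4^T$, let $\zeta_r=\lambda p_r$ have weight $1/\{\lambda^2w(0)\}$ for $r=3,4$. As $\lambda\to0$, these two points contribute $P+o(1)$ to $I$. They contribute $o(1)$ to $T,Q,R$ and their derivatives. So it suffices to treat the limit, in which
$$I=P+\epsilon\,\mathrm{diag}(w_1,w_2)$$
and $T,Q,R$ are diagonal. In this step a subscript $a$ on a function means evaluation at $\theta^a$, $G=I^{-1}$, and all sums are written out.

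We have
$$\Lambda_{ad}=\epsilon\,1_{\{a=d\}}k_aG_{aa}-\tfrac12\epsilon^2(w'+q)_a\,q_d\,G_{ad}^2,\qquad \partial_dG_{ab}=-\epsilon\,w'_dG_{ad}G_{bd}.$$
Therefore, up to terms that are $O(\epsilon^3)$ together with their derivatives,
$$\alpha_1=\epsilon k_1'G_{11}^2-\epsilon^2\sum_d\Big[\big\{k_1w_d'+\tfrac12(w''+q')_1q_d\big\}G_{1d}^3+\big\{w_1'k_d+\tfrac12(w'+q)_1q_d'\big\}G_{1d}^2G_{dd}\Big].$$
As $\epsilon\to0$, the quantity $\epsilon^{-2}\partial_2\alpha_1$ tends to
$$-2k_1'w_2'\,G_{11}G_{12}^2-\big\{k_1w_2''+\tfrac12(w''+q')_1q_2'\big\}G_{12}^3-\big\{w_1'k_2'+\tfrac12(w'+q)_1q_2''\big\}G_{12}^2G_{22},$$
where now $G=P^{-1}$. Exchanging 1 and 2 gives the limit of $\epsilon^{-2}\partial_1\alpha_2$.

The difference of the two limits is a polynomial in the entries of an arbitrary positive definite matrix $G$. Its coefficient of $G_{12}^2G_{22}$ is $w_1'k_2'-\frac12(w'+q)_1q_2''$. The required block therefore exists unless
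$$2w'(s)\,k'(t)=\{w'(s)+q(s)\}\,q''(t)\qquad\text{for all }s,t\in\mathbb R .\tag{3.4}$$

*Step 2: only the logistic link satisfies* (3.4). Note that $\int_{\mathbb R}w^{1/2}=\int_0^1\{y(1-y)\}^{-1/2}dy<\infty$. In particular, $w$ is not constant.

Suppose first that $q''\equiv0$. Then (3.4) makes $k$ constant. The affine function $q$ satisfies $|q|=(kw)^{1/2}$, so it is integrable and must vanish. Thus $g''\equiv0$.

Suppose instead that $q''\not\equiv0$. Then (3.4) gives $q=\kappa w'$ for a constant $\kappa\ne0$, and shows that $2k-(1+\kappa)q'$ is constant. From $q/w=g''/g'$ and $w=vg'^2$ we get
$$(1-2\kappa)\,g''/g'=\kappa\,v'/v .$$
Hence $\kappa\neq\frac12$ and $g'=av^\gamma$, with $a>0$ and $\gamma=\kappa/(1-2\kappa)\ne0$. Then $F'=av^{1+\gamma}$. Because $F$ maps the whole real line onto $(0,1)$, the integral $\int_0^1\{y(1-y)\}^{-1-\gamma}dy$ diverges. So $\gamma>0$ and $\kappa>0$.

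Now $w=a^2v^{1+2\gamma}$ and $v'=av^{1+\gamma}(1-2F)$. It follows that $k$ and $q'=\kappa w''$ are $O(v^{1+4\gamma})$ and vanish at infinity. Thus $2k\equiv(1+\kappa)q'$. But where $F=\frac12$ we have $w'=0$ and $w''<0$, so that $k=0$ and $q'<0$. This is a contradiction. □

*Proof of Lemma 2.4.* Choose $\chi\in C_c^\infty(\Omega)$ with $\int\chi\,(\partial_1\alpha_2-\partial_2\alpha_1)\,d\theta=1$. Put $f_1=\partial\chi/\partial\xi_2$ and $f_2=-\partial\chi/\partial\xi_1$. Integration by parts gives
$$\partial^af_a=0,\qquad \int f_ab^a\,d\xi=\int(\alpha_1\partial_2\chi-\alpha_2\partial_1\chi)\,d\theta=1 .\tag{3.5}$$
We may pass to a subsequence on which $\|b_W\|_{L^2(\Omega)}=O(\nu^2)$. We shall show that along it
$$\int f_a\,b_W^a\,d\xi=\nu^2+o(\nu^2).\tag{3.6}$$
The lemma then follows from the Cauchy–Schwarz inequality, with $c_1=1/\|\pi_0f\|_{L^2(\Omega)}$.

Normalize $W(0)=0$, and put $\lambda=\nabla W(0)$ and $\bar\lambda=E\lambda$. Let $\tilde\theta_W$ be the posterior mean under $\pi_0e^W$. The symbols $\langle\cdot\rangle$ and $\mathrm{Cov}_x$ refer to the posterior under $\pi_0$.

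*Step 1: two perturbation bounds.* Let $W,W^\circ$ have Hessians bounded by $M_1$. Along the segment joining them, the derivative of the posterior mean is the posterior covariance of $\theta$ and $W-W^\circ$. The Brascamp–Lieb inequality gives
$$\|\tilde\theta_W-\tilde\theta_{W^\circ}\|\le C\nu\sup\|\nabla(W-W^\circ)\|,\qquad\|\mathrm{Cov}_x(\theta,W)\|\le C\nu\sup\|\nabla W\| .\tag{3.7}$$

Next let $\|\lambda\|\le L$, and let $y$ be near $\mu(\bar\Omega)$. Write $Z=\theta-\tilde\theta$ and
$$Y=W(\theta)-W(\tilde\theta)=\nabla W(\tilde\theta)^TZ+O(\|Z\|^2).$$
We have $\langle Z\rangle=0$ and $\langle\|Z\|^j\rangle=O(\nu^{j/2})$. The third moments of $Z$ are $O(\nu^2)$, because Laplace's expansion has only integer powers of $\nu$. Thus $\langle e^Y\rangle=1+O_L(\nu)$, and expanding $\langle Ze^Y\rangle/\langle e^Y\rangle$ gives
$$\tilde\theta_W-\tilde\theta=\mathrm{Cov}_x(\theta,W)+O_L\big(\nu^2\|\nabla W(\tilde\theta)\|+\nu^{5/2}\big).\tag{3.8}$$
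Further, $\mathrm{Cov}_x(\theta,W)=\langle ZZ^T\rangle\nabla W(\tilde\theta)+O(\nu^{3/2})$. The matrix $\nu^{-1}\langle ZZ^T\rangle$ differs from $I^{-1}$ at the true parameter by $O(\nu^{1/2})$ in mean.

Subtracting $(\lambda-\bar\lambda)^T\theta$ from $W$ leaves $E\nabla W$ unchanged and makes the gradient at $0$ equal to $\bar\lambda$. By (3.7), it changes $b_W$ by $O(\nu^{3/2})$. Together with (3.8) and Lemma 2.2, this shows that whenever $\|\bar\lambda\|\le L$,
$$b_W=\nu\,I^{-1}E\nabla W+O_L(\nu^{3/2})\qquad\text{uniformly on }\Omega .\tag{3.9}$$

*Step 2: $W$ tends to zero on $\Omega$.* Suppose that $\|\bar\lambda\|>L$. Let $e=\bar\lambda/\|\bar\lambda\|$ and $W^\circ=W-(\|\bar\lambda\|-L)e^T\theta$. Exponential tilting increases the mean, so $e^T\tilde\theta_W\ge e^T\tilde\theta_{W^\circ}$. Applying (3.9) to $W^\circ$ gives
$$e^Tb_W\ge\nu(cL-C)+O_L(\nu^{3/2})\quad\text{on }\Omega .$$
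For a large fixed $L$ and large $m$, this contradicts $\|b_W\|_{L^2(\Omega)}=O(\nu^2)$. So $\bar\lambda$ is bounded.

Now (3.9) shows that $E\nabla W\to0$ in $L^2(\Omega)$. By the variance hypothesis, $E\int_\Omega\|\nabla W\|^2\to0$. The functions $\nabla W$ are uniformly Lipschitz. They are bounded by $\|\lambda\|+C$, which has bounded second moment. Therefore
$$E\sup_\Omega\big(|W|+\|\nabla W\|\big)\to0,\qquad E\sup_\Theta|W|=O(1).\tag{3.10}$$

*Step 3: linearization.* Let the true parameter lie in the support of $f$. Then $\tilde\theta\in\Omega$, except with exponentially small probability. On $\{\|\lambda\|\le L\}$, the expected remainder in (3.8) is $o(\nu^2)$ by (3.10). On the complement, for large $L$, (3.7) bounds it by
$$C\nu\,E\big[\|\lambda\|\,;\ \|\lambda\|>L\big]\le C\nu\,E\|\lambda-\bar\lambda\|^2/L\le C\nu^2/L .$$
Let $m\to\infty$ and then $L\to\infty$. By Lemma 2.2, uniformly on the support of $f$,
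$$b_W=\nu^2b+E\,\mathrm{Cov}_x(\theta,W)+o(\nu^2).\tag{3.11}$$

*Step 4: the linear term.* For fixed $W$, Bayes' formula gives
$$\int f_a\;E_\theta\big[\mathrm{Cov}_x(\theta^a,W)\big]\,d\xi=\int W(\theta)\,E_\theta\big[(\theta^a-\tilde\theta^a)\tilde f_a\big]\,d\xi .\tag{3.12}$$
Indeed, both sides equal the integral of $\tilde f_a\,\mathrm{Cov}_x(\theta^a,W)$ against the marginal measure of the data. By Lemma 2.2 and (3.5), the expectation on the right is $-\nu\,\partial^af_a+O(\nu^2)=O(\nu^2)$ on $\Omega$. It is exponentially small outside $\Omega$. By (3.10), the average of (3.12) over $W$ is $o(\nu^2)$. Integrating (3.11) against $f\,d\xi$ now proves (3.6). □

*Proof of Lemma 2.5.* Integration by parts under the posterior gives
$$\langle\nabla H\rangle=0,\qquad\langle\Phi\,\nabla H\rangle=\langle\nabla\Phi\rangle .\tag{3.13}$$
(Rosa [16] also derives Bernstein–von Mises theorems from identities of Stein's type.) Thus $Er=0$. Also
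$$\nabla(a^Tr)=(J-\nabla^2H)a,\qquad D_i(a^Tr)=\{g'(t_i)-\gamma_i\}\,a^Tz_i .$$
Both have mean zero, and $\|D_i(a^Tr)\|_2\le C\eta|a^Tz_i|$ by (2.7). Apart from a nonrandom vector,
$$\nabla^2H\,a=\sum_i\{O(|\delta_i|)-\varepsilon_ig''(\bar t_i)\}(a^Tz_i)z_i+O(\eta^2\|a\|).$$
By (2.7) and the independence of the $\varepsilon_i$, this has mean square at most $C\eta^2\|a\|^2$. The first assertion follows.

Let $\Phi$ be flat. By (3.13), $E\,\Phi\nabla H=0$. Since $S$ is a function of $x$, (2.8) and Lemma 2.1 give
$$|E\,\mathrm{Cov}_x(\Phi,a^T\beta)|=|E\,\mathrm{Cov}_x(\Phi,a^TJ^{-1}r)|\le C\eta\|a\|\,\|\Phi\|_* .\tag{3.14}$$
Write $v_i=v(t_{0i})$, so that $E\varepsilon_i\Phi=v_iED_i\langle\Phi\rangle$. Put $N_i=\sigma_iL_i-\gamma_it_i$. Then (3.1) yields
$$E\varepsilon_i\Phi=v_i\big\{E(L_i-1)D_i\Phi+\gamma_iE\,\mathrm{Cov}_x(\Phi,t_i)+E\,\mathrm{Cov}_x(\Phi,N_i)\big\}.$$
Both $L_i-1$ and $dN_i/dt_i=g'(t_i)L_i-\gamma_i$ have $L^2$ norm $O(\eta)$.

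Multiply by $\lambda_i$ and sum. Bound the first sum by the Cauchy–Schwarz inequality, the second by (3.14), and the third by applying (2.3) to $\sum_i\lambda_iv_iN_i$. This gives the second bound in (2.9). For a single $i$, the last two terms gain a factor $\|z_i\|\le\eta$, which gives (2.10). Finally, (2.8) gives $\mathrm{Cov}(\Phi,a^T\beta)=\mathrm{Cov}(\Phi,a^TJ^{-1}(S+r))$, and the first bound in (2.9) follows. □

*Proof of Lemma 2.6.* Let $\ell_i=\rho'-F(t_{0i})g'$. Then $\ell_i'\ge c$ on $\mathbb R$, and $\ell_i=\{F-F(t_{0i})\}g'$ on $[-K,K]$. At the point $t_{0i}$ we therefore have
$$\ell_i=0,\qquad\ell_i'=w,\qquad\ell_i''=w'+q .\tag{3.15}$$
By (3.1) and (2.3), a function $f$ of $t_i$ alone satisfies
$$|E\varepsilon_if(t_i)|\le C\|z_i\|^2\,\|f'(t_i)\|_2 .\tag{3.16}$$
Consequently each of $E\{\ell_j'(t_j)-\varepsilon_jg''(t_j)\}$, $v_j\gamma_j^2$ and $w(\bar t_j)$ equals $w(t_{0j})+O(|\tau_j|+\eta^2)$. So any two of the matrices
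$$J,\qquad ESS^T,\qquad B_n(\bar\beta),\qquad B_n\tag{3.17}$$
differ by $\sum_jO(|\tau_j|)z_jz_j^T$ plus a matrix of norm $O(\eta^2)$. This proves the second assertion.

Write $X_i\approx Y_i$ if the vector $(X_i-Y_i)_{i\le n}$ has norm at most $C(p^{1/2}\eta^3+\eta^2\|\tau\|)$. Terms of size $O(\eta^3\|z_i\|)$ or $O(\eta^2|\tau_i|)$ are $\approx0$. So is
$$\sum_j|z_i^TUz_j|\,|z_i^TU'z_j|\,|\tau_j|$$
for matrices $U,U'$ of bounded norm, because its kernel has row and column sums $O(\eta^2)$. Put $a_i=J^{-1}z_i$ and $P_i=z_i^TJ^{-1}z_i$. The comparison (3.17) then gives
$$E(a_i^TS)^2\approx P_i\approx G_{ii}(\bar\beta).$$

*Step 1: moments of $\delta_i$.* By (2.8), $\delta_i=a_i^T\nabla H+a_i^TS+a_i^Tr$. By (3.13), the first term has variance $P_i$ and is uncorrelated with the other two. By Lemma 2.5, the variance of the third term and its covariance with the second are $O(\eta^2\|z_i\|^2)$. By (2.10), its covariance with $\varepsilon_i$ is $O(\eta^3\|z_i\|)$. Hence
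$$E\delta_i^2\approx2P_i,\qquad E\varepsilon_i\delta_i\approx v_i\gamma_iP_i .$$
The function $\delta_i^2$ is flat, with $\|\delta_i^2\|_*\le C\|z_i\|^2$. So (2.9) and (2.10) give $E\delta_i^3\approx0$ and $E\varepsilon_i\delta_i^2\approx0$.

Expand $\ell_i$ to third order and $g'$ to second order about $\bar t_i$. Bound the remainders by (2.7) and (3.16), respectively. Using (3.15), we obtain
$$E\ell_i(t_i)\approx\ell_i(\bar t_i)+(w'+q)(t_{0i})P_i,\qquad E\varepsilon_ig'(t_i)\approx q(t_{0i})P_i .\tag{3.18}$$

*Step 2: the prior.* Let $X=B_n(\beta)-B_n(\bar\beta)$ and $a=B_n(\bar\beta)^{-1}z_i$. By (2.7), $\|EX\|\le C\eta^2$ and
$$E\|Xa\|^2\le C\sum_jE\delta_j^2\,(z_j^Ta)^2\le C\eta^2\|z_i\|^2 .$$
The identities
$$G_{ii}(\beta)-G_{ii}(\bar\beta)=-z_i^TB_n(\beta)^{-1}Xa=-a^TXa+a^TXB_n(\beta)^{-1}Xa$$
show that this difference has $L^2$ norm $O(\eta\|z_i\|^2)$ and mean $O(\eta^2\|z_i\|^2)$. Also, $w'(t_i)$ has mean $w'(\bar t_i)+O(\eta^2)$ and standard deviation $O(\eta)$. Therefore
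$$E\,w'(t_i)G_{ii}(\beta)\approx w'(t_{0i})P_i .\tag{3.19}$$

*Step 3: cancellation.* By (3.13) and (2.6),
$$0=E\nabla H=\sum_iz_i\,E\{\ell_i(t_i)-\varepsilon_ig'(t_i)-w'(t_i)G_{ii}(\beta)\}.$$
The multiples of $P_i$ in (3.18) and (3.19) cancel, so the $i$th expectation is $\approx\ell_i(\bar t_i)$. Take the inner product with $\bar\beta-\beta_0$. Since $\tau_i\ell_i(\bar t_i)\ge c\tau_i^2$, we get
$$c\|\tau\|^2\le C\|\tau\|\,\big(p^{1/2}\eta^3+\eta^2\|\tau\|\big).$$
For small $\eta$ this is the first assertion. □

## 4. Applications and Illustration

By Lindeberg's theorem, $e^T\Delta_n$ is asymptotically standard normal when $\eta_n\to0$. Under the conditions of Theorem 2.2, equal-tailed credible intervals therefore have asymptotically correct coverage, uniformly over $\Theta_n(K_0)$ and over all linear functionals. These include single coefficients, contrasts and linear predictors. By monotonicity, the same holds for the success probabilities $F(z_i^T\beta)$.

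For the probit link, the failure of (3.4) can be seen directly. With $a=4\phi(0)^2\approx0.637$, we have
$$w(t)=a\{1+(a-1)t^2+\cdots\},\qquad q(t)=a\big\{(2a-1)t+(1-\tfrac{13}3a+4a^2)t^3+\cdots\big\}.$$
The coefficient of $st$ in the left side of (3.4) minus the right side is
$$a^2(10-62a+112a^2-64a^3)\approx-0.24 .$$

On the probit design of Theorem 2.1, three procedures can be compared through the norm of their standardized bias over the $N$ blocks.

1. For the posterior mean under the uniform or the Jeffreys prior, the worst-case bias is of order $p/n^{1/2}$. This follows from (3.9), because $\det I$ is analytic and not constant.
2. Under the squared Jeffreys prior it is of order $p^2/n^{3/2}$, by Lemma 2.2. No prior satisfying (B2) improves this order.
3. The blockwise estimate $\tilde\theta-\nu^2b(\tilde\theta)$ has bias $O(\nu^3)$ in each block, hence standardized bias $O(p^3/n^{5/2})$.

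The last comparison shows that the bias in (2.1) is not forced by a lack of information in the data. It arises because the correction has to be made through a smooth prior. For the logit, $q=k=0$ and so $\alpha=0$. The obstruction is then absent, and we make no claim about the critical dimension for that link.

The lower bound concerns the designs constructed above, and the functional that fails may depend on the prior. Apart from Remark 2.1, it does not cover priors violating (B2). Nor does it cover data-dependent priors, or the use of a different prior for each functional.

## References

[1] S. Amari, *Differential-Geometrical Methods in Statistics*, Springer, New York, 1985.

[2] M. Arellano and S. Bonhomme, *Robust priors in nonlinear panel data models*, Econometrica, 77 (2009), 489–536.

[3] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, Cham, 2014.

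[4] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976), 366–389.

[5] B. Efron, *Defining the curvature of a statistical problem (with applications to second order efficiency)*, Ann. Statist., 3 (1975), 1189–1242.

[6] B. Efron and C. Stein, *The jackknife estimate of variance*, Ann. Statist., 9 (1981), 586–596.

[7] S. Ghosal, *Normal approximation to the posterior distribution for generalized linear models with many covariates*, Math. Methods Statist., 6 (1997), 332–348.

[8] J. Hahn and W. Newey, *Jackknife and analytical bias reduction for nonlinear panel models*, Econometrica, 72 (2004), 1295–1319.

[9] J. A. Hartigan, *The asymptotically unbiased prior distribution*, Ann. Math. Statist., 36 (1965), 1137–1152.

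[10] A. Katsevich, *Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound*, arXiv:2308.06899.

[11] I. Kosmidis and D. Firth, *Bias reduction in exponential family nonlinear models*, Biometrika, 96 (2009), 793–804.

[12] L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright, *When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators*, arXiv:2411.02909.

[13] Y. Miyata and T. Yanagimoto, *Priors for reducing asymptotic bias of the posterior mean*, arXiv:2409.19673.

[14] S. Portnoy, *Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity*, Ann. Statist., 16 (1988), 356–366.

[15] Y. Ritov, P. J. Bickel, A. C. Gamst, and B. J. K. Kleijn, *The Bayesian analysis of complex, high-dimensional models: Can it be CODA?*, Statist. Sci., 29 (2014), 619–639.

[16] P. Rosa, *Semiparametric Bernstein–von Mises theorems from Stein's method*, arXiv:2609.37939.

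[17] M. Sáenz and P. Sur, *Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out*, arXiv:2601.00091.

[18] M. Sakai, T. Matsuda, and T. Kubokawa, *Priors for second-order unbiased Bayes estimators*, arXiv:2412.19187.
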